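# THE PRICE OF STABLE MESSAGE-PASSING: THE WORST-CASE EXPONENT FOR COUPLED GAUSSIAN MIXTURES ON THE GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex surrogates for coupled mixture of Gaussian (MoG) models yield Lipschitz stable pseudomarginals. We determine how much accuracy this property must cost on the square grid, when the potentials are arbitrary and the Lipschitz constant $R$ may not grow with the grid. At each fixed signal-to-noise ratio, we construct models on which every $R$-stable predictor exceeds the Bayes mean-squared error by at least $(\log R)^{-3/4-o(1)}$ per node. The same holds for every predictor of range $R$. These models have large, inhomogeneous couplings and three labels, two of which share a Gaussian component. Conversely, for every coupled MoG model on the grid, a surrogate fitted to exact block marginals is $R$-stable and loses at most $(\log R)^{-3/4+o(1)}$. In the worst case, accuracy $\epsilon$ therefore costs $R=\exp(\epsilon^{-4/3+o(1)})$.

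## I. INTRODUCTION

A coupled MoG model attaches a Gaussian mixture to each node of a graph, and ties the mixture labels together by a Markov random field. Wainwright [1], [2] proposed using one convex surrogate both to fit such a model and to denoise with it. He proved that the resulting pseudomarginals are Lipschitz stable, bounded the excess mean-squared error (MSE) over the Bayes optimum, and tested the method on the square grid. The constants in these results may grow with the graph. London et al. [3] later gave surrogates whose stability constants do not. This raises the question of how close to the Bayes optimum a surrogate with a given constant can be.

Two lines of work bear on this question. Yu and Zadik [4] show that an abrupt change in the minimum MSE (MMSE) defeats stable algorithms. El Alaoui and Montanari [5] show, for a related model on grids, that local algorithms approach the optimum. Their result has no rate, and holds for almost every density of additional revealed labels.

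The second line concerns the Imry–Ma phenomenon, in which random fields round first-order transitions in the plane [6]. For general planar spin systems, Dario et al. [7] bound the effect of a boundary at distance $L$ on spatial averages by $O((\log\log L)^{-1/4})$. For the Ising ferromagnet with field strength $\epsilon$, Ding and Wirth [8] identify the length scale $\exp(\epsilon^{-4/3+o(1)})$, whose exponent goes back to Leighton and Shor [9]. Those results concern independent fields. In prediction, the fields are generated by a sample from the model itself, and the error must be controlled node by node.

In this paper, we prove lower and upper bounds for prediction that agree up to powers of $\log\log R$. The lower bound builds a network of parity checks whose posterior behaves like a random-field ferromagnet, and then nests that network inside itself. The upper bound follows a conditional mutual information across scales.

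## II. BACKGROUND

**Model:** Let $V=\{1,\dots,n\}^2$, with nearest-neighbor edges and $N=n^2$ nodes. The labels $X_s\in\{0,\dots,m-1\}$ have distribution
$$p(x;\theta)\propto\exp\Big\{\sum_s\theta_s(x_s)+\sum_{(s,t)}\theta_{st}(x_s,x_t)\Big\},$$
where the potentials are arbitrary real functions. Given $X$, the variables $Z_s$ are independent, and $Z_s\sim\mathcal N(\nu_j,\varsigma_j^2)$ when $X_s=j$. As in [1], we observe $\alpha Z+\sqrt{1-\alpha^2}\,W$, with $W$ standard Gaussian and $\alpha\in(0,1)$. Dividing by $\alpha$ gives
$$Y=Z+\sigma W,\qquad \sigma^2=(1-\alpha^2)/\alpha^2 .$$

**Prediction:** The data enter through the log-likelihood ratios $\gamma_s(j)=\log[p(y_s|j)/p(y_s|0)]$. Pseudomarginals $\tau_s$ define the predictor
$$\hat z_s(y)=\sum_j\tau_s(j)\,[\nu_j+\omega_j(y_s-\nu_j)],\qquad \omega_j=\frac{\varsigma_j^2}{\varsigma_j^2+\sigma^2}.\tag{1}$$
The true posterior marginals give the Bayes predictor. The excess MSE is
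$$\mathcal I(\hat z)=\tfrac1N\Big(\mathbb E\|\hat z(Y)-Z\|^2-\mathbb E\|\mathbb E[Z|Y]-Z\|^2\Big).$$

A predictor is **$R$-stable** if it has the form (1) with $\|\tau(\gamma)-\tau(\gamma')\|\le R\|\gamma-\gamma'\|$ in Euclidean norm. Any surrogate satisfying Proposition 1 of [1] with constant $R$ gives such a predictor, however it is fitted.

A predictor is **$R$-local** if each $\hat z_s$ depends only on observations within distance $R$ of $s$. This covers $R$ parallel rounds of any message-passing algorithm. Both kinds of predictor may depend arbitrarily on the true model.

**Tools:** We use three published results. For $A\subset\mathbb Z^2$, let $\partial A$ be the set of edges of $\mathbb Z^2$ with exactly one end in $A$.

**(T1)** [10] If $S$ has finite second moment and $W$ is independent of $(S,T)$, then
$$\tfrac{d}{dt}\,I(S;\,S+W/\sqrt t\mid T)=\tfrac12\,\mathbb E\big\|S-\mathbb E[S\mid S+W/\sqrt t,\,T]\big\|^2 .$$

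**(T2)** [8], [9] For independent standard Gaussians $g_v$ and $k\ge2$,
$$\mathbb E\max_{\emptyset\ne A\subseteq\{1,\dots,k\}^2}\frac{|\sum_{v\in A}g_v|}{|\partial A|}\le C(\log k)^{3/4}.$$
The statement for connected sets implies this one, since sums and boundaries are additive over components.

**(T3)** (Talagrand's comparison inequality [11, Sec. 8.6].) Let $\xi$ have independent centered coordinates of sub-Gaussian norm at most one. For any finite set $\mathcal T$, with probability at least $1-2e^{-u^2}$,
$$\max_{x\in\mathcal T}|\langle\xi,x\rangle|\le C\Big(\mathbb E\max_{x\in\mathcal T}|\langle g,x\rangle|+u\max_{x\in\mathcal T}\|x\|\Big).$$

## III. PROPOSED APPROACH

**Block surrogate:** Cut $V$ into blocks along a shifted square lattice of side $\lfloor\sqrt R\rfloor$. Let $\mu_B$ be the marginal of $X$ on block $B$. As in the analysis of [1], we work in the large-sample limit, where these marginals are exact. Define the convex function
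$$C_R(\gamma)=\sum_B\log\sum_{x_B}\mu_B(x_B)\exp\Big\{\sum_{s\in B}\gamma_s(x_s)\Big\}.$$
Its gradient matches the true node marginals at $\gamma=0$. Using $\tau=\nabla C_R$ in (1) gives the *block predictor* $\mathbb E[Z_s|Y_B]$. Each diagonal block of the Hessian is a covariance matrix of trace at most $|B|\le R$. Hence this predictor is $R$-stable, and for $R\ge2$ it is also $R$-local.

**Layouts:** The hard models are built from linear equations over $\mathbb F_2$. A *layout of side $a$* is a solvable system drawn on an $a\times a$ array of tiles. Each tile holds a wire, branch, crossing, XOR gate or constant. Some bits are *visible*, and the others are *hidden*. The *signal* is the vector of visible bits, written as $\pm1$. It is observed in Gaussian noise of a fixed variance.

A *random layout* consists of a random choice $D$ from finitely many layouts, and a uniform solution of $D$. The design $D$ is known to the observer. Revealing some bits of the solution produces another random layout.

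A *source* is a random layout with a distinguished hidden bit $u$. Let $O$ denote its design and noisy signal. Its *value* is the decrease in the total MMSE of the signal when $u$ is revealed:
$$G=\mathrm{mmse}(O)-\mathrm{mmse}(O,u).$$

**Networks:** Given a source and an integer $k$, put
$$b=\lceil(\log k)^{3/2}\rceil,\qquad K=C_0b,$$
where $C_0$ is a large absolute integer. Let $h\in[0,1]$ be the entropy of $u$ given $O$, in bits. The *network* is the following random layout.

1. Each cell $v\in\{1,\dots,k\}^2$ holds $b$ independent copies of the source.
2. Each edge of $\mathbb Z^2$ that touches a cell holds $K$ independent uniform hidden bits. The $4kK$ bits on edges leaving the array are the *border bits*.
3. The input $z_v$ of cell $v=(i,j)$ consists of its $b$ distinguished bits and its $4K$ edge bits. Draw an independent uniform binary matrix $H_v$ with
$$r_v=2K+\lfloor ibh\rfloor-\lfloor(i-1)bh\rfloor$$
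rows. Reveal $H_v$ and $H_vz_v$, and add these equations to the design.

Suppose that the source has side at most $\sqrt b$. Arrange its copies in a square array, with channels of width $O(\sqrt b)$ for their output wires. Compute $H_vz_v$ by a crossbar of side $O(b)$. A cell then has side $O(b)$, so the network has side $O(kb)$.

## IV. THEORETICAL GUARANTEES

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\varsigma>0$. Take $m=3$, with means $(-1,-1,+1)$ and common variance $\varsigma^2$. There is $c>0$ such that, for every sufficiently large $R$, there are $n$ and $\theta$ for which every $R$-stable predictor and every $R$-local predictor satisfies*
$$\mathcal I(\hat z)\ge\frac{c}{(\log R)^{3/4}(\log\log R)^{3/2}} .$$

**Theorem 2.** *For each $m$ there are constants $C,R_0$ with the following property. For all $n$, $\theta$, mixture components, $\alpha\in(0,1)$ and $R\ge R_0$, some shift of the block predictor satisfies*
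$$\mathcal I(\hat z)\le C\sigma^2\,\frac{(\log\log R)^{7/4}}{(\log R)^{3/4}} .$$

For the mixture of Theorem 1, the least $R$ that permits excess MSE $\epsilon$ for all $n$ and $\theta$ is therefore $\exp(\epsilon^{-4/3+o(1)})$. In particular, no choice of surrogate or fitting rule gives a bound that decays like a power of $R$, uniformly over coupled MoG models on the grid.

Theorem 1 places no limit on computation. Theorem 2 requires no correlation decay or translation invariance, although the block tables have size exponential in $R$.

## V. PROOF OF THE LOWER BOUND

**From layouts to mixtures:** We first encode equations as ground states, in the manner of Barahona [12].

**Lemma 1.** *For a layout of side $a$, there are three-label models on a grid of side $O(a)$ for which $(\nu_{X_s})_{s\in V}$ converges in law to the signal of a uniform solution, padded with entries $-1$.*

*Proof.* Replace each crossing by the planar circuit of three XOR gates that swaps two bits. Enforce $x\oplus y\oplus z=0$ by the pairwise penalty $(x+y+z-2w)^2$. Its graph is a triangle with the auxiliary bit $w$ inside, and each solution determines $w$.

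Each tile is now a planar graph of bounded size. Draw it in a bounded patch of the grid, representing each variable by a connected set of nodes joined by equality penalties. Node penalties fix constants and give unused nodes label $0$. They also restrict one node of each visible bit to the labels $\{0,2\}$, and all other nodes to $\{0,1\}$.

Configurations of zero penalty correspond bijectively to solutions. Take $\theta$ to be $-\beta$ times the penalties, and let $\beta\to\infty$. ∎

**The border controls the network:** The next proof averages over random local checks to obtain an Ising sum, as is done for random tensor networks [13]. The observations supply a random field in that sum.

**Lemma 2.** *There are absolute constants $C_0,C,k_0$ with the following property. If $k\ge k_0$ and the source has value $G$ and $a$ visible bits, then revealing the border bits lowers the total MMSE of the network by at least $k^2b\,(G-Ca/k)$.*

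*Proof.* **Step 1: the field.** For one source, $\iota=-\log_2\mathbb P(u|O)$ has mean $h$ and satisfies $\mathbb P(\iota>x)\le2^{1-x}$. Let $\iota_v$ be the sum of these variables in cell $v$, and put $\xi_v=\iota_v+2K-r_v$. Bernstein's inequality gives
$$\mathbb P(|\iota_v-bh|>x)\le2e^{-c\min(x^2/b,\,x)}.$$
Truncating $\iota_v-bh$ at $\pm b$ leaves a variable with sub-Gaussian norm $O(\sqrt b)$ and mean $O(e^{-cb})$. The chance that any cell is truncated is $O(k^2e^{-cb})$.

Apply (T2) and (T3) to the vectors $\mathbf 1_A/|\partial A|$, whose norms are at most $1/4$. The rounding in $r_v$ contributes less than one for each horizontal run of $A$. Since $\sqrt b\,(\log k)^{3/4}\le b$, a large $C_0$ ensures that, with probability at least $1-1/k$,
$$\Big|\sum_{v\in A}\xi_v\Big|\le\frac K8|\partial A|\quad\text{for every set }A\text{ of cells}.\tag{2}$$
A set is determined by its boundary, so we also have
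$$\zeta:=\sum_{A\neq\emptyset}2^{-K|\partial A|/4}\le(1+2^{-K/4})^{2k(k+1)}-1\le k^{-2}.$$

**Step 2: border revealed.** Let $z$ collect all cell inputs, and let $\mathbf O$ collect the designs and observations of all sources. Fix both, and assume (2).

Consider $z'\ne z$ with the same border bits, and let $A=\{v:z'_v\ne z_v\}$. It passes all checks with probability $2^{-\sum_Ar_v}$. It can differ from $z$ only in the distinguished bits of $A$ and on the $2|A|-|\partial A|/2$ edges inside $A$. Hence
$$\mathbb E_H\sum_{z'\ne z\text{ passing}}\frac{\mathbb P(z'|\mathbf O)}{\mathbb P(z|\mathbf O)}\le\sum_{A\ne\emptyset}2^{\sum_A\xi_v-K|\partial A|/2}\le\zeta .$$
A posterior sample thus equals $z$ with probability at least $1-2/k$. Each source then has MMSE at most $\mathrm{mmse}(O,u)+Ca/k$.

**Step 3: border hidden.** Fix one source, and let $\mathbf O^+$ be $\mathbf O$ together with all bits of that source. Define $\iota_v^+$ and $\xi_v^+$ using $\mathbf O^+$. This deletes one term $\iota$, which exceeds $b$ with probability at most $2^{1-b}$. So, with probability at least $1-2/k$, inequality (2) holds for $\xi^+$ with $K/4$ in place of $K/8$.

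Given $\mathbf O^+$, let $q$ be the law of $z$ restricted to this event, and let $\bar q$ be its mass. Let $q_H$ be its image under $z\mapsto(H_vz_v)_v$, and put $r=\sum_vr_v$. We count collisions as in the leftover hash lemma [14].

If $z$ and $z'$ agree on exactly the cells of $B$, they collide with probability $2^{-r+\sum_Br_v}$. There are $2|B|+|\partial B|/2$ edges touching $B$. For fixed $z$, the $q$-mass of such $z'$ is therefore at most $2^{-\sum_B\iota^+_v-K(2|B|+|\partial B|/2)}$. Separating the term $B=\emptyset$ gives
$$2^r\,\mathbb E_H\|q_H\|_2^2\le\bar q^{\,2}+\sum_zq(z)\sum_{B\neq\emptyset}2^{-\sum_B\xi_v^+-K|\partial B|/2}\le\bar q^{\,2}+\zeta .$$
By Cauchy–Schwarz, $\mathbb E_H\|q_H-\bar q\,2^{-r}\|_1\le\sqrt\zeta$.

Up to total variation $C/k$, the check values are thus uniform and independent of $(\mathbf O^+,H)$. The chosen source has MMSE at least $\mathrm{mmse}(O)-Ca/k$. Comparing with Step 2 and summing over the $k^2b$ sources proves the lemma. ∎

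**A source of high value:** Using single visible bits as sources would give only the exponent $3/2$. To reach $3/4$, we need a source whose value is nearly as large as its side.

**Lemma 3.** *For large $b$, there is a source of side at most $\sqrt b$ and value at least $c\sqrt b/(\log b)^{3/2}$, where $c>0$ depends only on the noise variance.*

*Proof.* Start with one uniform visible bit, and let $u$ be a hidden copy of it. This source has a fixed value $g>0$. Form its network with parameters $k_1,b_1,K_1$.

By Lemma 2, the $4C_0k_1b_1$ border bits together lower the MMSE by at least $gk_1^2b_1/2$. Reveal them one at a time. Some bit lowers the MMSE by at least $gk_1/(8C_0)$. Take it as the distinguished bit, and put the earlier ones into the design.

The resulting source has side $O(k_1(\log k_1)^{3/2})$. Choose $k_1$ to be a small multiple of $\sqrt b/(\log b)^{3/2}$. ∎

*Proof of Theorem 1.* The vector $\nu_X$ is observed in noise of variance $1/t=\varsigma^2+\sigma^2$. Write a predictor as $\hat z=\omega y+(1-\omega)f(y)$, where $\omega=t\varsigma^2$. Its excess MSE is $(1-\omega)^2$ times that of $f$ as an estimator of $\nu_X$. We may clip $f$ to $[-1,1]^N$.

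If the predictor is $R$-stable, then $f$ is $CR$-Lipschitz, because $\gamma$ is linear in $y$. If it is $R$-local, then $f_s$ depends on $O(R^2)$ observations. In both cases, lowering $t$ by at most $\delta\le t/2$ changes the MSE of $f$ per node by at most $CR\delta$. In the first case, couple the two noise levels using the same Gaussian vector. In the second, use Pinsker's inequality. This is the mechanism by which a sharp change in MMSE defeats stability in [4].

Let $k=\lceil R^3\rceil$, and form the network on the source of Lemma 3. Place it on a grid with $N\asymp k^2b^2$ nodes. Keep this random layout fixed as the noise varies. Let $M_0(t')$ and $M_1(t')$ be its MMSE per node at noise variance $1/t'$, with the border hidden and revealed respectively. By Lemma 2,
$$M_0(t)-M_1(t)\ge\Delta:=\frac{c}{\sqrt b\,(\log b)^{3/2}}\asymp\frac1{(\log R)^{3/4}(\log\log R)^{3/2}}.$$

By (T1), the integral $\int_0^t(M_0-M_1)$ is at most $2/N$ times the entropy of the border, which gives $O(1/k)$. Take $\delta=R^{-2}$. Some $t'\in[t-\delta,t]$ then satisfies
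$$M_1(t')\ge M_0(t')-C/R\ge M_0(t)-C/R\ge M_1(t)+\Delta-C/R .$$

Now include the border in the design, and choose any admissible $f$ for each design. Its average MSE per node at $t'$ is at least $M_1(t')$. Its average excess at $t$ is therefore at least $\Delta-C/R$. Consequently, for some design, every admissible $f$ has excess at least $\Delta/2$.

Apply Lemma 1 to that design. Risks of bounded estimators are uniformly continuous in the total variation distance between priors. Hence a large finite $\beta$ retains excess $\Delta/4$. ∎

## VI. PROOF OF THE UPPER BOUND

In this section, constants depend only on $m$. Define the loss from using a window of radius $L$ by
$$\delta_s(L)=\mathbb E\big(\mathbb E[Z_s|Y]-\mathbb E[Z_s\mid Y_t:|t-s|\le L]\big)^2 .$$
We prove that, for large $L\le n$,
$$\frac1N\sum_s\delta_s(L)\le C\sigma^2\frac{(\log\log L)^{7/4}}{(\log L)^{3/4}}.\tag{3}$$

This implies Theorem 2. If $n\le\sqrt R$, a single block is Bayes optimal. Otherwise take $L=R^{1/4}$. For some shift, all but an $O(R^{-1/4})$ fraction of the nodes have their window inside their block. Each remaining node has MSE at most $\sigma^2$.

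**Averaging:** For a planar set $S$, write $X_S$ and $Y_S$ for the variables at $S\cap V$. The *collar* of $S$ is the set of points outside $S$ within distance one of it. Conditioning on the labels in the collar makes $S$ independent of the rest, also when any observations are given.

We average every quantity attached to a figure over all placements of that figure. Specifically, we take a uniform orthogonal map, integrate over translations, and divide by $N$. Below, $H$ and $I$ denote averaged entropy and mutual information. They obey the usual inequalities, are invariant under congruence, and satisfy $H(X_S)\le C\,\mathrm{area}(S)$. A figure of diameter at most $n$ meets $V$ on a set of placements of weight $O(1)$.

**Entropy of thin sets:** A *bar* of length $a$ is a copy of $[0,a)\times[-1,1]$. Its *$w$-box* is the corresponding copy of $[0,a)\times[-w,w]$.

**Lemma 4.** *There is a nondecreasing function $e:[1,\infty)\to[0,C]$ with the following properties, for $1\le w\le\rho$.*

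*(a) Let $\Lambda$ be a union of bars of lengths $a_i$. If the $w$-box of each bar avoids the other bars and a set $E$, then*
$$H(X_\Lambda|X_E)\ge\sum_i\big(e(w)a_i-Cw\big).$$

*(b) Let $\Lambda$ be one bar of length $a\le\rho$. If $E$ separates it from all points at distance at least $\rho$ from its center, then*
$$H(X_\Lambda|X_E)\le e(w)a+2\rho\,[e(\rho)-e(w)]+Cw .$$

*Proof.* Let $\mathcal E(a,w)$ be the entropy of a bar given all labels outside its $w$-box. The chain rule makes $\mathcal E$ superadditive in $a$. Conditioning on a transverse cut of area $4w$ makes it subadditive up to $Cw$. Hence $e(w)=\lim_{a\to\infty}\mathcal E(a,w)/a$ exists, and
$$e(w)a-Cw\le\mathcal E(a,w)\le e(w)a .$$
The function $e$ is bounded and nondecreasing, and the chain rule gives (a).

For (b), extend $\Lambda$ to a concentric bar $\Lambda^+$ of length $2\rho$. Let $E'$ be the complement of the $\rho$-box of $\Lambda^+$. The Markov property and (a) give
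$$\begin{aligned}2\rho\,e(\rho)&\ge H(X_\Lambda|X_{E'})+H(X_{\Lambda^+\setminus\Lambda}|X_\Lambda,X_{E'})\\&\ge H(X_\Lambda|X_E)+e(w)(2\rho-a)-Cw .\qquad∎\end{aligned}$$

**Lenses:** Fix a small angle $\eta$ and a length $\ell\ge\eta^{-5}$. Put
$$w=\eta^4\ell,\qquad \varepsilon(\ell)=\eta^2+e(\eta^{-3}\ell)-e(w).$$
The *lens* $\Omega$ on a segment is the rhombus with that segment as long diagonal and angle $2\eta$ at each tip. Its *frame* $F$ is the square with the same diagonal. Let $A$ and $B$ be the lower and upper halves of the collar of $\Omega$. For a segment of length $\ell$, define
$$J(\ell)=I(X_A;X_B\mid Y_\Omega,X_{F^c})\in[0,C\ell].$$
This quantity plays the role of the surface tension of Aizenman and Peled [15]. We compare its values across scales by a triangular detour, as in [8], [9].

Place the segment on $[0,\ell]\times\{0\}$. Join its ends by four segments of length $\lambda\ell$ with directions $0,-\eta,\eta,0$, where
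$$\lambda=\frac1{2+2\cos\eta},\qquad 4\lambda=1+O(\eta^2).$$
Let $\Omega'$ be the union of their four lenses. The outer two are shrunken copies of $\Omega$ at its tips. The inner two lie in $[\lambda\ell,\ell-\lambda\ell]\times[-\lambda\ell\sin\eta,0]$. Thus $\Omega'\subset\Omega$. For small $\eta$, the four frames lie in $F$ and touch only at their common tips.

The two inner lenses and the horizontal axis enclose a triangle. Let $Q\subset\Omega$ be the union of this triangle and its mirror image. Its area is of order $\eta\ell^2$.

Place disks of radius $10/\eta$ at the six vertices of the broken line and its mirror image. Let $T$ denote the labels in these disks and outside $F$. The disks have entropy $O(\eta^{-2})\le C\eta^2\ell$. Conditioning on them changes any mutual information by at most this amount.

The *rim* of a lens consists of four bars along its sides and unit disks at its corners. It contains the collar. Trim $\eta^2\ell$ from both ends of each bar. For a lens of length $\ell$ or $\lambda\ell$ in our figure, each resulting $w$-box lies in the frame and avoids the other trimmed bars and the six disks.

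Now let $\Lambda$ be the union of $p$ such rims with disjoint frames, and write $|\Lambda|$ for their total length. Let $E$ consist of the disks and everything outside the frames. Lemma 4(a) gives
$$H(X_\Lambda|X_E)\ge e(w)|\Lambda|-Cp\,\eta^2\ell.\tag{4}$$

**From information to MSE:** For a collection $\mathcal F$ of labels and observations, let $G(U|\mathcal F)$ be the average over placements of
$$\sum_{s\in Q\cap V}\mathbb E\big(\mathbb E[Z_s|\mathcal F,U]-\mathbb E[Z_s|\mathcal F]\big)^2 .$$
The next lemma is a Bayesian form of the fluctuation estimate behind [6].

**Lemma 5.** *Let $U$ consist of $O(\ell)$ labels, and let $\mathcal F$ contain $Y_Q$. Let $\mathcal F'$ be either a subcollection of $\mathcal F$ that omits $Y_Q$, or an enlargement of $\mathcal F$ that contains $X_Q$. If $\ell\le n$ and $|H(U|\mathcal F)-H(U|\mathcal F')|\le C\eta^2\ell$, then*
$$G(U|\mathcal F)\le C'\sigma^2\,\mathrm{area}(Q)\,\eta^{3/2}\log(1/\eta).$$

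*Proof.* Fix a placement with $q=|Q\cap V|\ge1$, and let $g$ be the sum displayed above. Put $\iota=-\log\mathbb P(U|\mathcal F)$, and define $\iota'$ likewise from $\mathcal F'$.

Vary the noise level on $Q$ alone. By (T1), the conditional entropy of $U$ given $\mathcal F$ has derivative $g/\sigma^3$ at $\sigma$. The expectation of the fixed function $\iota$ bounds that entropy from above, with equality at $\sigma$. Their derivatives therefore agree. Differentiating the Gaussian density gives
$$g=\sigma^2\,\mathbb E\big[\iota\,(\|W_Q\|^2-q)\big].$$
In both cases, $\iota'$ is independent of $W_Q$. We may thus replace $\iota$ by $\iota-\iota'$.

Let $\phi=\pm(\iota-\iota')$, with the sign that subtracts the term of the larger collection. Then $\mathbb Ee^{-\phi}\le1$, so $\mathbb E|\phi|\le\mathbb E\phi+2$. Since $U$ takes $e^{O(\ell)}$ values, we also have $\mathbb E\phi^2\le C\ell^2$.

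The variable $\chi=(\|W_Q\|^2-q)/\sqrt q$ has exponential tails, uniformly in $q$. Splitting at $|\chi|=x$ gives
$$g\le\sigma^2\sqrt q\,\big[x(\mathbb E\phi+2)+C\ell e^{-cx}\big].$$
Take $x=C\log(1/\eta)$, use $q\le C\eta\ell^2$, and average over placements. ∎

**Comparing two scales:** Let $P$ be the part of $F\setminus\Omega'$ above the broken line. It contains $Q$, and it contains $B$ outside the disks. Define
$$I_1=I(X_A;Y_{\Omega\cap P}\mid Y_{\Omega\setminus P},T),\qquad I_2=I(X_A;X_P\mid Y_\Omega,X_B,T).$$

**Lemma 6.** $\;I_1+I_2\le4J(\lambda\ell)-J(\ell)+C\varepsilon(\ell)\ell$.

*Proof.* Let $A'$ and $B'$ be the lower and upper collars of $\Omega'$, and put $J'=I(X_{A'};X_{B'}|Y_{\Omega'},T)$. Given $T$, every path from the region below $\Omega'$ to $P$ crosses both collars. Data processing and the chain rule give
$$\begin{aligned}J'&\ge I(X_A;\,X_P,Y_{\Omega\cap P}\mid Y_{\Omega\setminus P},T)\\&=I_1+I(X_A;X_B|Y_\Omega,T)+I_2\\&\ge I_1+I_2+J(\ell)-C\eta^2\ell .\end{aligned}$$

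Let $\Lambda$ be the union of the four small rims. Let $E$ consist of the disks and everything outside the four small frames. Given $X_E$, those frames are independent. Adding $X_E$ to the conditioning therefore turns $J'$ into $4J(\lambda\ell)+O(\eta^2\ell)$.

This conditioning changes $J'$ by at most
$$I(X_{A'},X_{B'},Y_{\Omega'};X_E|T)\le I(X_\Lambda;X_E|T)=H(X_\Lambda|T)-H(X_\Lambda|X_E).$$
Bound the first entropy by Lemma 4(b) with $\rho=2\ell$, and the second by (4). Their difference is at most $C\varepsilon(\ell)\ell$. ∎

**Removing the side information:** A predictor does not know $T$. We show that nearby observations can substitute for it. Put $M=\lceil\eta^{-2}\rceil$, and form an $M\times M$ array of square cells of side $2\ell$. Center a copy of the figure in each cell, with lenses $\Omega_1,\dots,\Omega_{M^2}$. Let $U_i$ be the labels in the collar of the $i$th frame and in its six disks.

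**Lemma 7.** *For some $i$, we have $I(U_i;Y_{\Omega_i}\mid Y_{\Omega_1},\dots,Y_{\Omega_{i-1}})\le C\varepsilon(\ell)\ell$.*

*Proof.* Write $\varepsilon=\varepsilon(\ell)$. Let $\Lambda$ be the union of the $M^2$ rims, and let $E$ be as in (4). Let $\Gamma$ be the union of the $2(M+1)$ long bars along the cell walls. We have
$$\begin{aligned}H(X_\Gamma)&\le e(w)|\Gamma|+CM^2\varepsilon\ell,\\H(X_\Lambda|X_\Gamma)&\le e(w)|\Lambda|+CM^2\varepsilon\ell,\\H(X_\Gamma|X_\Lambda)&\ge e(w)|\Gamma|-CM^2\varepsilon\ell .\end{aligned}$$
For the first bound, condition on the collar of a concentric square of side $4M\ell$, at cost $O(M\ell)$. Then apply Lemma 4(b) to each long bar with $\rho=10M\ell$. The second bound is Lemma 4(b) with $\rho=4\ell$. The third is Lemma 4(a), applied to the cell sides trimmed by $2w$ at each end.

Together they give $H(X_\Lambda)\le e(w)|\Lambda|+CM^2\varepsilon\ell$. By (4), it follows that $I(X_\Lambda;X_E)\le CM^2\varepsilon\ell$. The rims separate the lenses from $E$, apart from the disks. Hence
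$$I(Y_{\Omega_1},\dots,Y_{\Omega_{M^2}};X_E)\le CM^2\varepsilon\ell .$$
Each $U_i$ is part of $X_E$, so the chain rule proves the claim. ∎

*Proof of (3).* Put $\kappa=\lfloor\frac12\log L\rfloor$ and $\eta^2=(\log\kappa)/\kappa$. Consider the scales $\ell_j=\eta^{-5}\lambda^{-j}$ for $1\le j\le\kappa$. For large $L$, they all satisfy $\eta^{-3}\ell_j\le L$. Lemma 6 gives
$$\frac{I_1+I_2}{\ell_j}\le\frac{J(\ell_{j-1})}{\ell_{j-1}}-\frac{J(\ell_j)}{\ell_j}+C\varepsilon(\ell_j).$$
The terms in $J$ telescope. Each point lies in $O(\log(1/\eta))$ of the intervals $[\eta^4\ell_j,\eta^{-3}\ell_j]$. Since $e$ is bounded and monotone,
$$\sum_j\varepsilon(\ell_j)\le\kappa\eta^2+C\log(1/\eta)\le C\kappa\eta^2 .$$
Some scale $\ell$ therefore satisfies $I_1+I_2+\varepsilon(\ell)\ell\le C\eta^2\ell$.

At this scale, work in the copy $i$ given by Lemma 7. Let $\mathcal F=(Y_{\Omega_1},\dots,Y_{\Omega_i})$. Lemma 5 applies to each of
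$$G(U_i|\mathcal F),\qquad G(X_B|Y_\Omega,T),\qquad G(X_A|Y_\Omega,T,X_B).$$
For the first, use Lemma 7. For the second, use the mirror image of $I_1$. For the third, use $I_2$.

All observations in $\mathcal F$ lie within distance $L$ of each point of $Q$. For prediction on $Q$, the Markov property makes $(\mathcal F,U_i)$ equivalent to $(Y_\Omega,T)$. It also makes $(Y_\Omega,T,X_A,X_B)$ at least as informative as $Y$. The sum of the three quantities thus bounds the placement average of $\sum_{s\in Q\cap V}\delta_s(L)$.

That average equals $\mathrm{area}(Q)\,N^{-1}\sum_s\delta_s(L)$. We conclude that
$$\frac1N\sum_s\delta_s(L)\le C\sigma^2\eta^{3/2}\log(1/\eta),$$
which is (3). ∎

## VII. CONCLUSION

Over coupled MoG models on the square grid with arbitrary potentials, the worst-case price of $R$-stability is $(\log R)^{-3/4+o(1)}$. The price of range $R$ is the same, and a convex block surrogate attains both. The lower bound uses three labels, two of which have the same Gaussian component, and couplings that depend on $R$. For two distinct components, or for uniformly bounded couplings, we have proved only the upper bound. The exact power of $\log\log R$ is also open.
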